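# Lower Bounds for Capped Participation: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can adaptive client selection not speed up the search along a chain of hidden clients? Wang (2026) proves that a zero-respecting algorithm contacting at most $s$ of $m$ clients per round needs $\Omega\bigl((m/s)\sqrt{\min\{\delta_a,\bar\delta/\sqrt m\}/\mu}\,\log(1/\epsilon)\bigr)$ rounds at high accuracy. Here $\mu$ measures strong convexity, and $\delta_a,\bar\delta$ measure anchor and average Hessian dissimilarity. That proof conditions at successive discovery times, couples the waits to independent bits, and applies Hoeffding's inequality. We replace these steps by one injection. For a deterministic algorithm, the times at which the $K$ links are found determine who holds them, so $n$ contacts solve at most $\binom nK$ instances. This count and a single hard-instance formula give Wang's main theorem and both of its corollaries, with better constants and fewer hypotheses. As in the original, algorithms that exchange arbitrary messages are outside the model.

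## 1. Introduction

The main results of Wang (2026) are round lower bounds for Hessian-similar optimization under a participation cap: Theorem 7 and Corollaries 11–12 of that paper. The hard objective is a chain of $K$ quadratic links, each held by an unknown client. The server has to find the holders in order. The difficulty lies in adaptivity, since cohorts depend on earlier replies, a client may hold many links, and the stopping time is random.

We avoid analyzing what the server knows during a run. Instead, we fix its coins and count the instances it solves. On each solved instance, $K$ contacts reach the successive holders. Their positions in the list of contacts suffice to replay the run and recover the instance. Hence $n$ contacts solve at most $\binom nK$ instances, out of at least $(m-2)^K$. The cap enters only afterwards, because $R$ rounds contain at most $sR$ contacts.

**Results.**

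- *Adaptive cohorts (main result).* On some instance, the chance of succeeding within $(K+1)(m-2)/4$ contacts is at most $\frac12(e/4)^{K-1}$ (Theorem 1). The theorem contains both assertions of Wang's Theorem 7.
- *Expected cost.* Wang's Corollary 11 holds for every $s\le m$, with constant $1/256$ in place of $1/1792$, and without the hypotheses $\delta\ge3\mu$ and $K\ge7$ (Corollary 2).
- *Large cohorts.* The same instance formula gives Wang's Corollary 12, with $3/32$ in place of $3/64$ (Corollary 3).

The proofs are self-contained. Their only probabilistic tools are averaging and Markov's inequality.

## 2. Related work and scope

**Chains split among clients.** The global objective is a finite version of the chain of Nesterov (2004). Arjevani and Shamir (2015) separate its odd and even links. Xie et al. (2019) and Han et al. (2021) distribute the links among the components of a finite sum. Their bounds, and the average-similarity bound of Lin et al. (2023), concern indices sampled from a fixed distribution. The marked times in our proof are those of Xie et al. (2019, Corollary 2.7), who analyze them as sums of geometric variables. From Wang (2026) we keep the hidden holders, the rule that adjacent links have different holders, the resulting support closure, and the use of two groups for large cohorts.

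**Hidden holders.** Carmon et al. (2021) hide chain links by a random permutation. Zhou (2026a,b) gives links random owners in nonconvex finite sums and, like Wang, argues through the conditional law of the next owner. Two conveniences used below also occur in Zhou (2026b): boundary terms shared by all components, and a second-moment bound from disjoint link supports. Rudomanov et al. (2026, Lemma D.9) bound the expected cost of one link at a time when all holders are distinct. These works treat other function classes. We know of no proof of Wang's theorem besides the original.

**Encoding arguments.** Bounding a probability by giving short descriptions of the successful outcomes is a standard method, surveyed by Morin et al. (2017). Decoding by rerunning an oracle algorithm appears in Gennaro and Trevisan (2000), and recording the positions of successful queries appears in Akshima et al. (2020). Our contribution is to show that such a record determines the whole hidden chain, which removes the steps listed in Table 1.

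*Table 1: Ingredients of the two proofs.*

| Task | Wang (2026) | This paper |
|---|---|---|
| Adaptive cohorts | Conditional law of each holder at a stopping time, then a null continuation | Replay of a deterministic run |
| Tail bound | Fast and slow waits, coupling to fair bits, Hoeffding's inequality | Number of $K$-subsets of $n$ positions |
| Random stopping | Truncation of the algorithm | Included in the count |
| Hard instances | Two constructions, each with its own similarity and closure proof | One formula |

## 3. Participation model and accounting

An instance consists of $m$ quadratics $f_i(x)=\frac12x^\top A_ix-b_i^\top x$ on $\mathbb R^d$, with a designated anchor client $a$. Additive constants affect nothing below and are ignored. Put $f=\frac1m\sum_if_i$ and $A=\frac1m\sum_iA_i$. The class $\mathcal C_d(\mu,\delta_a,\bar\delta)$ is defined by

$$
A_i\succeq\mu I\ \text{ for all }i,\qquad
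\|A_a-A\|_{\rm op}\le\delta_a,\qquad
\frac1m\sum_{i=1}^m(A_i-A)^2\preceq\bar\delta^2I. \tag{1}
$$

In each round the server contacts at most $s$ clients. A contact is one request and one reply. The request names a client $i$, a vector $u$, a scalar $\gamma>0$, and one of the four replies

$$
A_iu-b_i,\qquad A_iu,\qquad (A_i+\gamma I)^{-1}u,\qquad (A_i+\gamma I)^{-1}(b_i+\gamma u). \tag{2}
$$

An algorithm is *zero-respecting* (ZR) if each sent vector lies in the span of the replies from earlier rounds, and its output $\hat x$ lies in the span of all replies. The empty span is $\{0\}$. Requests and stopping may otherwise depend arbitrarily on earlier rounds and on private coins. This is Wang's ZR local oracle, since adding previously sent vectors does not enlarge the span.

Let $R$ and $C$ be the numbers of rounds and contacts, so that $C\le sR$. Both may be random and are assumed finite almost surely. The final and initial gaps are $\Delta=f(\hat x)-\min f$ and $\Delta_0=f(0)-\min f$.

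## 4. A zero-respecting contact law

For $\mu,\delta>0$, define

$$
q=\frac{\sqrt{1+\delta/\mu}-1}{\sqrt{1+\delta/\mu}+1},\qquad
K(\epsilon)=\left\lceil\frac{\log((1-q)^2/\epsilon)}{2\log(1/q)}\right\rceil
\quad\text{for }0<\epsilon<(1-q)^2. \tag{3}
$$

**Theorem 1 (ZR lower bound).** Let $m\ge3$, $0<\epsilon<(1-q)^2$, $K=K(\epsilon)$, and $d\ge K$. There is a finite family in $\mathcal C_d(\mu,\delta,\delta\sqrt{m/2})$ such that the following hold for every ZR algorithm.

(a) On every member, every run with $R<K$ has $\Delta>\epsilon\Delta_0$.

(b) On some fixed member, with probability taken over the coins,

$$
\Pr\Bigl(\Delta\le\epsilon\Delta_0\ \text{ and }\ C\le\frac{(K+1)(m-2)}4\Bigr)\le\frac12\Bigl(\frac e4\Bigr)^{K-1}. \tag{4}
$$

(c) In particular, let $s\le(m-2)/2$ and $j_0=\lfloor(m-2)/(2s)\rfloor$. If the algorithm uses $R<1+(K-1)(j_0+1)/4$ rounds, then on that member

$$
\Pr(\Delta>\epsilon\Delta_0)\ge1-\exp(-(K-1)/8).
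$$

Parts (a) and (c) are Wang's Theorem 7.

**Proof idea.** Give link $j$ to a client $h_j$, with $h_j\ne h_{j+1}$. In the list of contacts, mark the first contact with $h_1$, then the first later contact with $h_2$, and so on. For example, if $h=(3,5,3)$ and the contacted clients are $2,\underline3,4,3,\underline5,2,\underline3$, the marks are at positions $\{2,5,7\}$.

An accurate output requires all $K$ marks. Until the last mark, each reply depends only on the holders marked so far. Given the marked positions, we can therefore rerun a deterministic algorithm without knowing $h$, reading off each holder when its position arrives. So the positions determine $h$. Appendix A gives the complete proof.

## 5. Expected cost under average similarity

In both corollaries, $q$ and $K(\cdot)$ are given by (3) at the chosen $\delta$. We assume $0<4\epsilon\le(1-q)^4$ and $d\ge K(4\epsilon)$, and allow any cap $1\le s\le m$.

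**Corollary 2 (two-parameter bound).** Let $m\ge4$ and $0<\delta\le\min\{\delta_a,\bar\delta\sqrt{2/m}\}$. If a ZR algorithm has $\mathbb E\Delta\le\epsilon\Delta_0$ throughout $\mathcal C_d(\mu,\delta_a,\bar\delta)$, then on some instance of this class

$$
\mathbb ER\ \ge\ \frac{\mathbb EC}s\ \ge\ \max\Bigl\{\frac m{16s},\ \frac m{256\,s}\sqrt{\frac\delta\mu}\,\log\frac1{4\epsilon}\Bigr\}. \tag{5}
$$

Wang's Corollary 11 follows by taking $\delta=\min\{\delta_a,2\bar\delta/\sqrt{3m}\}$, which is at least $\min\{\delta_a,\bar\delta/\sqrt m\}$. Its hypothesis $s\le(m-2)/2$ already forces $m\ge4$.

**Corollary 3 (large cohorts).** Let $m\ge3$ and $0<\delta\le\min\{\delta_a,\bar\delta/\sqrt2\}$. There is one instance in $\mathcal C_d(\mu,\delta_a,\bar\delta)$ on which every ZR algorithm with $\mathbb E\Delta\le\epsilon\Delta_0$ has

$$
\mathbb ER\ \ge\ \frac3{32}\sqrt{\frac\delta\mu}\,\log\frac1{4\epsilon}. \tag{6}
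$$

Wang's Corollary 12 follows by taking $\delta=\min\{\delta_a,\bar\delta/\sqrt3\}$; the depth called $K'$ there equals $K(4\epsilon)$. Appendix B proves both corollaries.

## 6. Conclusion

The hidden-client lower bound follows from comparing two numbers: the holder assignments, and the possible positions of the contacts that find them. This comparison covers adaptive cohorts and random stopping at once, and the round bound follows by dividing by $s$.

The argument relies on the ZR restriction. It does not address Wang's upper bounds or the remaining $O(m^{1/8})$ gap between them and the lower bounds.

## Appendix A. Proof of Theorem 1

### A.1 The hard instances

Put $\alpha=\delta/4$ and $K=K(\epsilon)\ge1$. Definition (3) gives

$$
\frac\mu\alpha=\frac{(1-q)^2}q,\qquad (1-q)^2q^{2K-2}>\epsilon. \tag{A.1}
$$

Let $G_1,\dots,G_K$ be sets of $r\ge1$ non-anchor clients each, with $G_j\cap G_{j+1}=\emptyset$. The clients in $G_j$ hold link $j$. Theorem 1 uses $r=1$, and Corollary 3 uses $r$ near $m/2$. Write $x_1,\dots,x_d$ for the coordinates of $x$, let $x_0$ denote the constant $1$, and set

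$$
f_i(x)=\frac\mu2\|x\|^2+\frac{\alpha(1-q)}2x_K^2+\frac{m\alpha}{2r}\sum_{j:\,i\in G_j}(x_j-x_{j-1})^2. \tag{A.2}
$$

With $v_1=e_1$ and $v_j=e_j-e_{j-1}$ for $2\le j\le K$, the Hessians are

$$
A_i=D+\frac{m\alpha}rM_i,\qquad D=\mu I+\alpha(1-q)e_Ke_K^\top,\qquad M_i=\sum_{j:\,i\in G_j}v_jv_j^\top.
$$

Also $b_i=(m\alpha/r)e_1$ for $i\in G_1$, and $b_i=0$ otherwise.

**Lemma A.1 (similarity and gap).**

(i) The instance (A.2) belongs to $\mathcal C_d\bigl(\mu,\delta,\delta\sqrt{m/(2r)}\bigr)$.

(ii) If $x_K=0$, then $f(x)-\min f>\epsilon\Delta_0$.

*Proof.* (i) Clearly $A_i\succeq\mu I$. Nonconsecutive vectors $v_j$ are orthogonal, and $\|v_j\|^2\le2$. Hence $M_i^2\preceq2M_i$. For the same reason, the odd-indexed and even-indexed parts of $L=\sum_{j=1}^Kv_jv_j^\top$ are each at most $2I$, so $0\preceq L\preceq4I$.

Since $\sum_iM_i=rL$ and $M_a=0$, we have $A-A_a=\alpha L$, whose norm is at most $\delta$. Finally,

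$$
\frac1m\sum_i(A_i-A)^2=\frac1m\sum_i(A_i-D)^2-(A-D)^2
\preceq\frac{m\alpha^2}{r^2}\sum_iM_i^2
\preceq\frac{2m\alpha^2}rL\preceq\frac{m\delta^2}{2r}I.
$$

(ii) Comparing coefficients and using (A.1) gives

$$
\mu x_j^2+\alpha(x_j-x_{j-1})^2=\frac\alpha q(x_j-qx_{j-1})^2+\alpha(1-q)(x_{j-1}^2-x_j^2).
$$

Summing over $1\le j\le K$ shows that the average of (A.2) satisfies

$$
2f(x)=\alpha(1-q)+\frac\alpha q\sum_{j=1}^K(x_j-qx_{j-1})^2+\mu\sum_{j>K}x_j^2.
$$

So the minimizer has $x_K^\star=q^K$, and $\Delta_0=\alpha q/2$. If $x_K=0$, strong convexity and (A.1) give

$$
f(x)-\min f\ge\frac\mu2q^{2K}=(1-q)^2q^{2K-2}\Delta_0>\epsilon\Delta_0.\qquad\square
$$

### A.2 Support closure

Let $V_j=\operatorname{span}(e_1,\dots,e_j)$, with $V_0=\{0\}$.

**Lemma A.2 (a missing link).**

(i) Let $0\le j<K$, $i\notin G_{j+1}$, and $u\in V_j$. Every reply of client $i$ to $u$ lies in $V_j$ and is determined by the request and $G_1,\dots,G_j$.

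(ii) Every ZR run with $R<K$ has $\Delta>\epsilon\Delta_0$.

*Proof.* (i) The matrix $D$ is diagonal. The vector $v_k$ lies in $V_j$ for $k\le j$ and in $V_j^\perp$ for $k\ge j+2$, while $v_{j+1}$ does not occur in $M_i$. So $A_i$ is block diagonal with respect to $V_j\oplus V_j^\perp$. Moreover $b_i\in V_j$; for $j=0$ this holds because $i\notin G_1$. The first block of $A_i$ and the vector $b_i$ depend only on $i$ and $G_1,\dots,G_j$. Each reply in (2) is computed within that block.

(ii) Suppose the replies of the first $j$ rounds lie in $V_j$, where $j\le K-2$. Each client is outside $G_{j+1}$ or outside $G_{j+2}$. Part (i), applied at $j$ or at $j+1$, places every reply of the next round in $V_{j+1}$. By induction, $R<K$ implies $\hat x\in V_{K-1}$, and Lemma A.1(ii) applies. $\square$

### A.3 Counting the solved instances

Let $H$ be the set of sequences $h=(h_1,\dots,h_K)$ of non-anchor clients with $h_j\ne h_{j+1}$ for all $j<K$. Identify $h$ with the instance (A.2) for $G_j=\{h_j\}$. Then

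$$
|H|=(m-1)(m-2)^{K-1}\ge(m-2)^K.
$$

**Lemma A.3 (counting).** For any deterministic ZR algorithm and any integer $n\ge0$, at most $\binom nK$ members of $H$ give a run that stops with $C\le n$ and $\Delta\le\epsilon\Delta_0$.

*Proof.* Take such an $h$. List the contacts of its run round by round, in order of client index within a round. Mark the first contact with $h_1$, then the first later contact with $h_2$, and so on, up to $K$ marks. Let $J(t)$ be the number of marks among the first $t$ contacts. We claim:

> $(\ast)$ If $J(t)=j<K$, then reply $t$ lies in $V_j$ and is determined by request $t$ and $h_1,\dots,h_j$.

By induction on $t$, the earlier replies lie in $V_j$, and hence so does the vector sent in request $t$. The contacted client is not $h_{j+1}$. Indeed, if contact $t$ is marked, its client is $h_j\ne h_{j+1}$. If it is unmarked, then $J(t-1)=j$, and a contact with $h_{j+1}$ would have been marked. Lemma A.2(i) now gives $(\ast)$.

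If the run had fewer than $K$ marks, $(\ast)$ would give $\hat x\in V_{K-1}$, contrary to Lemma A.1(ii). So the marked positions $t_1<\dots<t_K$ form a $K$-element subset of $\{1,\dots,n\}$.

This subset determines $h$, because it lets us reconstruct the run. Suppose the contacts before position $t\le t_K$ have been reconstructed. The algorithm is deterministic, so they determine request $t$. The clients named in the marked requests up to position $t$ are $h_1,\dots,h_{J(t)}$. If $t<t_K$, these clients and request $t$ determine reply $t$ by $(\ast)$, and we continue. At $t=t_K$ we have recovered all of $h$. Thus $h\mapsto\{t_1,\dots,t_K\}$ is injective. $\square$

### A.4 From the count to Theorem 1

The family is $H$. Lemma A.1(i) with $r=1$ places it in the stated class, and Lemma A.2(ii) is part (a).

For (b), put $n=(K+1)(m-2)/4$. Once the coins are fixed, Lemma A.3 shows that the event in (4) occurs on at most $\binom{\lfloor n\rfloor}K\le n^K/K!$ members. Averaging over the coins, its probabilities sum over $H$ to at most $n^K/K!$. On some member its probability is therefore at most

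$$
\frac{n^K}{K!\,(m-2)^K}=\frac{(K+1)^K}{4^KK!}=\prod_{k=1}^K\frac{(1+1/k)^k}4\le\frac12\Bigl(\frac e4\Bigr)^{K-1}.
$$

For (c), both $s$ and $sj_0$ are at most $(m-2)/2$. Hence every run has

$$
C\le sR<s+\frac{(K-1)(sj_0+s)}4\le\frac{m-2}2+\frac{(K-1)(m-2)}4=n.
$$

The claim follows from (b), since $e/4<e^{-1/8}$. $\square$

## Appendix B. Proofs of the expected-cost bounds

Both proofs use Appendix A at accuracy $4\epsilon$, so now $K=K(4\epsilon)$. By (A.1),

$$
\log\frac1q\le2\sinh\Bigl(\frac12\log\frac1q\Bigr)=\frac{1-q}{\sqrt q}=2\sqrt{\frac\mu\delta}.
$$

The hypothesis $4\epsilon\le(1-q)^4$ gives $(1-q)^2/(4\epsilon)\ge(4\epsilon)^{-1/2}$. Substituting both estimates into (3) yields

$$
K\ge\frac18\sqrt{\frac\delta\mu}\,\log\frac1{4\epsilon}. \tag{B.1}
$$

On any instance (A.2) where $\mathbb E\Delta\le\epsilon\Delta_0$, Markov's inequality gives

$$
\Pr(\Delta\le4\epsilon\Delta_0)\ge\frac34. \tag{B.2}
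$$

*Proof of Corollary 2.* The condition on $\delta$ places the family of Theorem 1 in $\mathcal C_d(\mu,\delta_a,\bar\delta)$. Take the member supplied by part (b), and put $n=(K+1)(m-2)/4$. On this member $\Pr(\Delta\le4\epsilon\Delta_0,\ C\le n)\le\frac12$, so (B.2) gives $\Pr(C>n)\ge\frac14$. Since $m\ge4$,

$$
\mathbb EC\ge\frac n4\ge\frac{(K+1)m}{32}.
$$

The two terms of (5) follow from $K\ge1$ and (B.1). $\square$

*Proof of Corollary 3.* Put $r=\lfloor(m-1)/2\rfloor$, which is at least $m/4$ for $m\ge3$. Choose two disjoint sets of $r$ non-anchor clients, and let $G_1,G_2,\dots$ alternate between them. By Lemma A.1(i), this instance lies in $\mathcal C_d(\mu,\delta,\sqrt2\,\delta)\subseteq\mathcal C_d(\mu,\delta_a,\bar\delta)$. Lemma A.2(ii) and (B.2) give $\Pr(R\ge K)\ge\frac34$. Thus $\mathbb ER\ge\frac34K$, and (B.1) gives (6). $\square$
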